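# Empirical Complexity and Actual Difficulty in Classification by Convex Sets

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62H30, 62G20. Secondary 60D05, 52A22.

*Key words and phrases.* Complexity regularization, convex sets, distribution-dependent minimax risk, isotropic discrepancy.

## Abstract

A data-based penalty should charge a model class for the difficulty it presents under the actual distribution. A strict measure of that difficulty is the minimax excess risk of a statistician who is given the distribution $\mu$ of the predictor. For general classes, no estimate that is ignorant of $\mu$ comes close to this benchmark.

We show that the benchmark can be reached, for every $\mu$, by estimates based on unions of convex sets in dimension at most three. A single penalized estimate attains it within a factor $\log^2 n$, adaptively in the number of sets. For one convex set, the Rademacher average measures the benchmark within a factor $\log^{3/2}n$. With noiseless labels, the convex hull attains it within universal constants. No density or other regularity is assumed. The last result fails in dimension four, where the empirical complexity can be nearly maximal while the problem is easy.

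We also determine the complexity of convex sets under the uniform distribution in the critical dimension three. The expected uniform deviation of the empirical measure has order $(\log n)^{3/4}/\sqrt n$. This closes the gap left by the lower bound of Dudley (1982).

## 1 Introduction

A label $Y\in\{0,1\}$ is to be predicted from a random vector $X\in\mathbb R^d$. Write $\mu$ for the distribution of $X$, and $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. We identify a classification rule with the Borel set $A$ on which it predicts 1. Its risk is $L(A)=\mathbf P\{1_A(X)\ne Y\}$, and $L^*$ is the smallest possible risk.

An estimate $g_n$ is a rule chosen, possibly with randomization, from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. The empirical versions of $L$ and $\mu$ are $\widehat L_n$ and $\mu_n$.

### 1.1 Difficulty of a model class

The *actual difficulty* of a class $\mathcal F$ under $\mu$ is
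$$M_n(\mathcal F)=\inf_{g_n}\ \sup_\eta\Big[\mathbf EL(g_n)-\inf_{A\in\mathcal F}L(A)\Big].$$
The estimate in this definition may depend on $\mu$, and it need not take values in $\mathcal F$.

An *empirical complexity* is computed from the sample. We use the Rademacher average
$$\widehat R_n(\mathcal F)=\mathbf E_\sigma\sup_{A\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i1_A(X_i),\qquad R_n(\mathcal F)=\mathbf E\widehat R_n(\mathcal F),$$
where the $\sigma_i$ are independent fair signs. Symmetrization, applied to an empirical risk minimizer, gives
$$M_n(\mathcal F)\le \mathbf E\sup_{A\in\mathcal F}\big(L(A)-\widehat L_n(A)\big)\le 2R_n(\mathcal F).\tag{1}$$
There is no general converse. A class may fit every sample although all of its members agree outside sets of small probability.

### 1.2 Adapting to the distribution

Lugosi and Nobel (1999) proposed to assess the difficulty of each model class from the data, and to use the result as a penalty. Their assessment rests on empirical covering numbers. Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002) later used Rademacher averages. All of these procedures compete with an upper bound on the difficulty. Competing with the difficulty itself would mean that
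$$\mathbf EL(g_n)-L^*\ \lesssim\ \min_k\big[M_n(\mathcal F_k)+(L_k^*-L^*)\big]\tag{2}$$
for every distribution, where $L_k^*=\inf_{A\in\mathcal F_k}L(A)$.

Learning with known $\mu$ was studied by Benedek and Itai (1991). Examples of Dudley et al. (1994) and Darnstädt, Simon and Szörényi (2013) show that (2) can be impossible even for a single class. Positive results are known in special cases. Ben-David, Lu and Pál (2008) treated thresholds and unions of intervals. Golovnev, Pál and Szörényi (2019) treated the class of all sets. For arbitrary classes and noiseless labels, Dughmi and Pour (2026a,b) compete with guarantees that can be certified from unlabeled data, at the cost of squaring the sample size.

The example of infinite VC dimension that Lugosi and Nobel used to illustrate their method is the sequence of unions of $k$ convex sets. They proved consistency when $\mu$ has a density. For bounded, compactly supported densities in the plane they obtained the estimation error $k^{1/2}n^{-1/4}$. We prove (2) for these classes, up to logarithms, for all distributions in dimension at most three.

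### 1.3 Summary

Section 2 defines the penalized estimate and states Theorems 1 and 2. Section 3 treats noiseless labels. Section 4 determines the exact order of the complexity in the three-dimensional cube and gives the four-dimensional counterexample. Theorems 1 to 3 are proved in Section 5.

## 2 The penalized estimate

### 2.1 Preliminaries

From now on $\mathcal F_k$ is the family of unions of at most $k$ Borel convex sets, the empty set included. A polytope is the convex hull of a finite set. The letters $c,C$ denote positive universal constants whose values may change.

Every Borel convex set can be approximated in measure by compact convex subsets that contain the same sample points. Suprema may therefore be taken over families with a Borel parametrization, and they are universally measurable.

### 2.2 Description of the estimate

**Step 1.** Let $\mathcal P_{k,V}$ be the family of unions of at most $k$ polytopes with at most $V$ vertices in total. Compute $\widehat R_n(\mathcal P_{k,V})$ for $1\le k,V\le n$.

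**Step 2.** Let $g_n$ be the set $P$ in a triple $(k,V,P)$ that minimizes
$$\widehat L_n(P)+2\widehat R_n(\mathcal P_{k,V}),\qquad P\in\mathcal P_{k,V},\quad 1\le k,V\le n.$$

### 2.3 Performance of the estimate

**Theorem 1** *Let $d\le3$ and $n\ge2$. For every distribution of $(X,Y)$,*
$$\mathbf EL(g_n)-L^*\le\min_{1\le k\le n}\Big[C(\log n)^2M_n(\mathcal F_k)+(L_k^*-L^*)\Big].$$

For one convex set, the difficulty can itself be read from the unlabeled sample.

**Theorem 2** *Let $d\le3$ and $n\ge2$. For every $\mu$,*
$$\tfrac12M_n(\mathcal F_1)\le R_n(\mathcal F_1)\le C(\log n)^{3/2}M_n(\mathcal F_1).\tag{3}$$
*Moreover, for $1\le m\le n$,*
$$R_n(\mathcal F_1)\le C\Big(M_m(\mathcal F_1)+\frac{m\log n}{n}\Big).\tag{4}$$

**Remark 1.** By the definition of $M_n$, the penalty in Theorem 1 cannot be lowered by more than the factor $C\log^2n$, for any $\mu$ and any $k$. This remains so for an estimate that is told both.

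**Remark 2.** The constants do not depend on $\mu$, which may be discrete, singular or of unbounded support. By bounded differences, $\widehat R_n$ has standard deviation at most $n^{-1/2}$. Since $M_n\ge n^{-1/2}/10$ (Lemma 2), the assessment (3) is available from one sample.

### 2.4 Discussion

The proofs rest on a dichotomy. Either every union of convex sets is well approximated by polytopes with few vertices, or the class can label many regions of substantial total probability independently. The first alternative gives an estimate, and the second gives a minimax lower bound.

The main step is Lemma 1, which extracts separately removable regions from the outer layer of an arbitrary measure. For Lebesgue measure on a convex body, this role is played by the cap covering theorem of Bárány and Larman (1988). Our proof combines Euler's formula with the sampling method of Clarkson and Shor (1989), in the manner of the shallow cuttings of Matoušek (1992). The deletion of independent vertices in Lemma 3 comes from Dobkin and Kirkpatrick (1985).

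We do not claim that the logarithmic factors are optimal, or that $g_n$ can be computed efficiently.

## 3 The noiseless case

Suppose that $Y=1_K(X)$ for an unknown convex set $K$. The difficulty of the problem with known $\mu$ is
$$M_n^0=\inf_{g_n}\ \sup_{K\in\mathcal F_1}\mathbf E\,\mu(g_n\triangle K).$$
Let $\widehat K_n$ be the convex hull of the sample points labeled 1.

**Theorem 3** *There is a universal integer $B$ such that, for $d\le3$, every $\mu$ and every $n\ge1$,*
$$\sup_{K\in\mathcal F_1}\mathbf E\,\mu(K\setminus\widehat K_{Bn})\le CM_n^0.$$

**Remark 3.** Knowledge of $\mu$ thus saves at most a constant factor in accuracy and sample size. Rate optimality of the hull for uniform samples from convex bodies is known; see Brunel (2016). Bárány et al. (2020) bounded the mass missed by the hull for arbitrary measures. Theorem 3 compares that mass with the performance of every competing estimate, one distribution at a time.

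## 4 Applications and limitations

### 4.1 The uniform distribution in three dimensions

Let $\mu$ be uniform on $[0,1]^d$, and put
$$D_n=\mathbf E\sup_{K\in\mathcal F_1}|\mu_n(K)-\mu(K)|.$$
This has order $n^{-1/2}$ for $d\le2$ and $n^{-2/(d+1)}$ for $d\ge4$; see Kur, Dagan and Rakhlin (2019).

In dimension three the known bounds differ in the factor multiplying $n^{-1/2}$. Stute (1977) obtained $(\log n)^{3/2}$ from above, and chaining gives $\log n$. Dudley (1982) obtained $(\log n)^{1/2}(\log\log n)^{-1/2-\delta}$ from below. To our knowledge the correct order has not been determined.

Let $M_n^{\rm cvx}$ be defined like $M_n(\mathcal F_1)$, with the estimate required to be a convex set.

**Theorem 4** *Let $\mu$ be uniform on $[0,1]^3$ and $n\ge2$. Each of $D_n$, $R_n(\mathcal F_1)$ and $M_n^{\rm cvx}$ lies between $c(\log n)^{3/4}/\sqrt n$ and $C(\log n)^{3/4}/\sqrt n$.*

The same exponent occurs in the planar matching problems of Shor (1986) and Leighton and Shor (1989), and Talagrand (1994) explained it through ellipsoids. Our lower bound adapts Shor's multiscale construction.

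For the upper bound, the second derivatives of a convex function are only measures, so the natural ellipsoid is not available. We use the following standard square function estimate in its place. For a dyadic square $Q$ with lower left corner $x_Q$ and side $h$, write $\Psi_Q(x)=\Psi((x-x_Q)/h)$.

**Lemma A** *Let $\Psi$ be a compactly supported $C^1$ function on $\mathbb R^2$ with integral zero, and let*
$$Sf=\Big(\sum_Q\Big(|Q|^{-1}\int f\Psi_Q\Big)^2 1_Q\Big)^{1/2}.$$
*Then $|\{Sf>s\}|\le C_\Psi\|f\|_1/s$ for all $s>0$.*

This is an instance of the vector-valued Calderón–Zygmund theorem (Duoandikoetxea, 2001, Chapter 5). The operator is bounded on $L_2$ by almost orthogonality. Its $\ell_2$-valued kernel changes by at most $C_\Psi|y-y'|/|x-y|^3$ when $y$ moves to $y'$ with $|y-y'|\le|x-y|/2$.

**Proof of Theorem 4:** Write $R_n=R_n(\mathcal F_1)$. Symmetrization gives $M_n^{\rm cvx}\le2R_n$, $D_n\le4R_n$ and $R_n\le2D_n+n^{-1/2}$. A single half-space shows that $D_n\ge cn^{-1/2}$. It therefore suffices to bound $R_n$ from above and $M_n^{\rm cvx}$ from below.

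*Reduction to finitely many functions.* Let $\mathcal U$ be the family of convex 2-Lipschitz functions on $\mathbb R^2$ with $|u(0)|\le3$. Let $E_u$ be the part of the epigraph of $u$ in the cube.

Group the supporting half-spaces of a compact convex subset of the cube by the index and sign of a largest coordinate, in absolute value, of the normal. This writes the set as an intersection of six sets $E_u$, each moved by a symmetry of the cube. Rademacher averages are subadditive under intersections, by the contraction inequality and the identity $2\min(f,g)=f+g-|f-g|$. So it suffices to treat $\{E_u:u\in\mathcal U\}$.

By Bronshtein (1976), $\mathcal U$ has an $\epsilon$-net in the supremum norm on $[0,1]^2$ with at most $e^{C/\epsilon}$ elements. Let $T\subset\mathcal U$ be such a net for $\epsilon=n^{-1/2}$.

Let $\mathcal A$ consist of the sets $E_u\triangle E_v$ and the bands $\{(x,z):|z-u(x)|\le\epsilon\}$, for $u,v\in T$. Put
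$$\Delta=\max_{A\in\mathcal A}\big(\mu_n(A)-2\mu(A)\big)\ge0.$$
Since $\mathbf Ee^{n\mu_n(A)}\le e^{2n\mu(A)}$, we have $\mathbf E\Delta\le n^{-1}\log|\mathcal A|\le Cn^{-1/2}$. Replacing $\mathcal U$ by $T$ therefore costs at most $Cn^{-1/2}$. Replacing the signs by standard normal variables $\gamma_i$ then gives
$$\sqrt n\,R_n\le C+C\,\mathbf E\max_{u\in T}G_u,\qquad G_u=n^{-1/2}\sum_i\gamma_i1_{E_u}(X_i).\tag{5}$$
Given the sample, $\mathbf E(G_u-G_v)^2\le2\|u-v\|_{L_1([0,1]^2)}+\Delta$.

*A wavelet expansion.* Fix a smooth compactly supported $\chi$ equal to 1 on $[0,1]^2$. By convexity and the Lipschitz bound, the measures $\partial_i^2(\chi u)$ have total variation at most $C$.

Expand $\chi u$ in an orthonormal tensor basis of compactly supported $C^1$ wavelets with three vanishing moments, starting at unit scale. Each of the three mother wavelets has the form $\psi=\partial_i^2\Psi$, with $\Psi$ as in Lemma A. Integration by parts shows that the coefficient of $\psi_Q$ is $|Q|\,b_Q(u)$, where
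$$b_Q(u)=|Q|^{-1}\int\Psi_Q\,d\big(\partial_i^2(\chi u)\big).$$
This term has $L_1$ norm at most $C|Q|^2|b_Q(u)|$. The norms of all terms of side $2^{-j}$ sum to at most $C4^{-j}$.

Put $J=\lceil\log_2n\rceil$. Let $\lambda$ index the terms of side at least $2^{-J}$ whose supports meet that of $\chi$, and let $Q_\lambda$ be the corresponding squares. We include the scaling terms, whose number and coefficients are bounded. Then
$$\|u-v\|_{L_1([0,1]^2)}\le C\sum_\lambda|Q_\lambda|^2|b_\lambda(u)-b_\lambda(v)|+C/n.$$
The $Q_\lambda$ lie in a fixed bounded region, and each point belongs to at most $CJ$ of them. Lemma A extends to measures by mollification, so
$$\sup_{u\in\mathcal U}\int S_u^{4/5}\le C,\qquad S_u=\Big(\sum_\lambda b_\lambda(u)^21_{Q_\lambda}\Big)^{1/2}.\tag{6}$$

*Gaussian comparison.* Take independent two-sided Brownian motions $B_\lambda$ and independent standard normal variables $\zeta_u$. Given the sample, the increments of $G_u$ are dominated by those of
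$$C\sum_\lambda|Q_\lambda|B_\lambda(b_\lambda(u))+\sqrt{\Delta+C/n}\ \zeta_u.$$
The maximum of the last term has expectation at most $Cn^{-1/4}\sqrt{\log|T|}\le C$. By the Sudakov–Fernique inequality, it remains to bound the maximum of the sum.

Let $\delta=J^{-1/2}$ and
$$\xi_\lambda=\sup_s\frac{|B_\lambda(s)|}{\delta^{1/2}+\delta^{-1/6}|s|^{2/3}}.$$
By Brownian scaling, the law of $\xi_\lambda$ does not depend on $\delta$, and it has moments of all orders. Put $\Xi=\sum_\lambda\xi_\lambda^{3/2}1_{Q_\lambda}$. Two applications of Hölder's inequality give
$$\sum_\lambda|Q_\lambda|\,\xi_\lambda|b_\lambda(u)|^{2/3}\le\int\Xi^{2/3}S_u^{2/3}\le\Big(\int\Xi^4\Big)^{1/6}\Big(\int S_u^{4/5}\Big)^{5/6}.$$
Now $\mathbf E\int\Xi^4\le CJ^4$ and $\sum_\lambda|Q_\lambda|\le CJ$. With (6), this yields
$$\mathbf E\max_{u\in T}G_u\le C\big(1+\delta^{1/2}J+\delta^{-1/6}J^{2/3}\big)\le CJ^{3/4}.$$
By (5), the upper bound is proved.

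*A convex set that follows random signs.* Divide the cube into $N=q^3$ congruent cells $I$, with independent fair signs $\sigma_I$. We claim that, for large $q$,
$$\mathbf E\sup_{K\in\mathcal F_1}\sum_I\sigma_I\,\mu(K\cap I)\ge c(\log N)^{3/4}N^{-1/2}.\tag{7}$$
Now let $J=\lfloor(\log q)/10\rfloor$, $h_j=4^{-j}$ and $a=\kappa J^{-1/2}$, where $\kappa$ is a small universal constant. Fix a smooth $\varphi$ with values in $[0,1]$, supported inside the unit square and equal to 1 on $[1/4,3/4]^2$. Start from $u_0(x)=\frac14+\frac14|x-(\frac12,\frac12)|^2$.

At stage $j=1,\dots,J$, consider the dyadic squares $Q\subset[0,1]^2$ of side $h_j$. Call $Q$ *active* if the Hessian of $u_{j-1}-u_0$ has Frobenius norm at most $1/4$ at the center of $Q$. The *core* of an active square consists of the cells contained in
$$\{(x,z):\ x\in\tfrac12Q,\ |z-u_{j-1}(x)|\le ah_j^2/2\},$$
where $\frac12Q$ is the concentric square of half the side.

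Reveal the signs in the core. Let $Z_Q$ be their sum and $\epsilon_Q$ its sign, with a fair coin breaking ties. Set
$$u_j=u_{j-1}-ah_j^2\sum_{Q\text{ active}}\epsilon_Q\varphi_Q.$$

Later stages move the graph by at most $ah_j^2/15$. Hence all cores are disjoint. Also, the core of $Q$ lies inside the final epigraph $K=E_{u_J}$ if $\epsilon_Q=1$, and outside it otherwise.

The Hessian of $u_{j-1}$ varies by at most $Ca\sum_{i<j}h_j/h_i\le Ca$ on a square of stage $j$. By considering the last active square that contains a given point, we get $\|D^2(u_J-u_0)\|\le1/4+Ca\le1/2$ everywhere. Thus $K$ is convex.

At any fixed point, $D^2(u_j-u_0)$ is a martingale with increments of norm at most $Ca$. Its second moment is at most $C\kappa^2$, so each square is active with probability at least $1/2$.

The $u_j$ are 2-Lipschitz on the unit square, and $1/q\le ah_J^2/100$ for large $q$. A core of stage $j$ therefore contains at least $cNah_j^4$ cells. The unrevealed signs contribute zero in expectation. By Khintchine's inequality, the left side of (7) is at least
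$$\frac1N\mathbf E\sum_{Q\text{ active}}(Z_Q)_+\ \ge\ \frac cN\sum_{j=1}^Jh_j^{-2}\sqrt{Nah_j^4}\ =\ cJ\sqrt{a/N}.$$
This proves (7).

*The minimax bound.* Let $Y=1$ exactly on the cells with $\sigma_I=1$. Then $L(K)=\mathbf P\{Y=1\}-\sum_I\sigma_I\mu(K\cap I)$.

For a convex estimate $g_n$, cells without observations contribute zero to $\mathbf E\sum_I\sigma_I\mu(g_n\cap I)$. Given the cell of each observation, the first observation $X_{i(I)}$ in an occupied cell $I$ is uniform on $I$. Jensen's inequality gives
$$\mathbf E\sum_I\sigma_I\mu(g_n\cap I)\le\frac1N\mathbf E\sup_K\sum_{I\text{ occupied}}\sigma_I1_K(X_{i(I)})\le\frac nNR_n.$$
The last step adds the remaining observations with fresh signs. Therefore
$$M_n^{\rm cvx}\ge c(\log N)^{3/4}N^{-1/2}-C\sqrt n\,(\log n)^{3/4}/N.$$
Choose $N$ between $An$ and $8An$, with $A$ a large universal constant. □

### 4.2 Four dimensions

**Theorem 5** *For every $\epsilon>0$ there is $\gamma>0$ with the following property. For infinitely many $n$ there is a distribution $\mu$ on $\mathbb R^4$ such that, with $m=\lceil n^{1-\gamma}\rceil$,*
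$$M_m^0\le M_m(\mathcal F_1)\le\epsilon,\qquad R_n(\mathcal F_1)\ge\tfrac12-\epsilon,\qquad\sup_K\mathbf E\mu(K\setminus\widehat K_n)\ge1-\epsilon.$$

Theorem 3 and inequality (4) are therefore false for every $d\ge4$, whatever the constants. The example does not exclude bounds with logarithmic factors such as (3). Nor does it exclude that some other estimate adapts to every $\mu$. We leave these questions open.

The construction uses a product of two trees. Pach and Tardos (2013) used related systems of rectangles to separate dimensions three and four for $\epsilon$-nets.

**Proof:** *The points.* For a finite word $\alpha$ over $\{-1,0,1\}$, put
$$r_\alpha=100^{-|\alpha|},\qquad c_\alpha=\sum_{i\le|\alpha|}\alpha_i100^{1-i},\qquad\phi(\alpha)=(c_\alpha,\ c_\alpha^2+r_\alpha^2/2).$$
An invertible affine map $T_\alpha$ of the plane sends every $\phi(\beta)$ to
$$\Big(\frac{c_\beta-c_\alpha}{r_\alpha},\ \frac{(c_\beta-c_\alpha)^2+r_\beta^2/2}{r_\alpha^2}\Big).$$
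This point is $(0,1/2)$ if $\beta=\alpha$. It is within $0.03$ of $(b,b^2)$ if $\beta$ begins with $\alpha b$. Its second coordinate is always positive, and exceeds 1 unless $\beta$ begins with $\alpha$.

Define $z(\alpha,\beta)=(\phi(\alpha),\phi(\beta))\in\mathbb R^4$. These points are distinct and have two properties.

(a) Some closed half-space contains $z(\alpha,\beta)$, and contains $z(\alpha',\beta')$ only if $\alpha'$ begins with $\alpha$ and $\beta'$ with $\beta$. To obtain it, require the second coordinates of $T_\alpha$ and $T_\beta$ to sum to at most 1.

(b) For each pair of letters $(b,b')$, choose any $z(\alpha',\beta')$ with $\alpha'$ beginning with $\alpha b$ and $\beta'$ with $\beta b'$. Then the hull of these nine points contains $z(\alpha,\beta)$.

To see (b), note that the triangle with vertices $(b,b^2)$ contains the disc of radius $1/3$ about $(0,1/2)$. So for each linear form $\ell$ on the plane there is a letter $b$ such that $\ell(\phi(\alpha'))\ge\ell(\phi(\alpha))$ for all $\alpha'$ beginning with $\alpha b$. Apply this to both halves of a linear form on $\mathbb R^4$. It follows that no hyperplane strictly separates $z(\alpha,\beta)$ from the nine points.

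*The distribution.* Call $(|\alpha|,|\beta|)$ the *shape* of $z(\alpha,\beta)$. Fix positive integers $G,D,s$, and let $s_g=(2D+3)^{G-g}s$ and $a=s_0$. Form a tree of shapes with root $(a,a)$. A shape $(i,j)$ of generation $g-1$ has the children
$$\big(i-2ls_g,\ j-2(D+1-l)s_g\big),\qquad l=1,\dots,D.$$
The shapes of generations $0,\dots,G$ are distinct, by uniqueness of expansions in base $2D+3$. Since $(2D+2)\sum_{h=1}^gs_h=a-s_g$, a shape of generation $g$ satisfies $i+j=a+s_g$ and $i,j\ge s_g$.

To draw from $\mu$, choose uniformly a generation in $\{1,\dots,G\}$, then a shape in that generation, then a point of that shape. Let $n=3^a$.

By (a), each point of the support lies in a half-space of probability at most $3^{-s}/n$. For $K=\mathbb R^4$, the hull therefore misses expected mass at least $1-3^{-s}$. Taking the hull of the points with $\sigma_i=1$ shows in the same way that $R_n(\mathcal F_1)\ge(1-3^{-s})/2$.

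*A small cover.* Split the points of a shape $(i,j)$ of generation $g$ into *blocks*, according to their prefixes of lengths $(i-s_g,j-s_g)$. There are at most $GD^G3^{a-s}$ blocks in all. We show that every convex set $K$ is close to a union of blocks.

Choose two words of length $a$ uniformly at random, and let $E_{i,j}$ be conditional expectation given their prefixes of lengths $i$ and $j$. For a shape $\tau$, let $f_\tau$ indicate that the point determined by the prefixes of shape $\tau$ lies in $K$.

Fix $\theta\in(0,1)$. If $\tau=(i,j)$ has generation $g$ and parent $\rho$, put
$$h_\tau=1\{E_{i-s_g,j-s_g}f_\rho\ge\theta\},\qquad e_\tau=\big\|(E_{i+1,j+1}-E_{i-s_g,j-s_g})f_\rho\big\|_2^2.$$
The function $h_\tau$ is constant on blocks, and $\mathbf Eh_\tau\ge\mathbf Ef_\rho-\theta$.

If $f_\tau=0$, then by (b), $E_{i+1,j+1}f_\rho$ vanishes on one of the nine continuations of the two prefixes. Hence $\mathbf P\{h_\tau=1,f_\tau=0\}\le9e_\tau/\theta^2$, and
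$$\mathbf E|f_\tau-h_\tau|\le\mathbf Ef_\tau-\mathbf Ef_\rho+\theta+18e_\tau/\theta^2.\tag{8}$$
By orthogonality,
$$e_\tau\le\|(E_{i+1,a}-E_{i-s_g,a})f_\rho\|_2^2+\|(E_{a,j+1}-E_{a,j-s_g})f_\rho\|_2^2.$$
The intervals $(i-s_g,i+1]$ are disjoint for different children of $\rho$, as are the intervals $(j-s_g,j+1]$. Thus the $e_\tau$ of these children sum to at most 2.

Average (8) over shapes and generations. The first two terms on the right telescope. So $K$ is within $\mu$-distance
$$1/G+\theta+36/(D\theta^2)$$
of a union of blocks. Choose $\theta,G,D$ to make this at most $\epsilon/2$.

Empirical risk minimization over unions of blocks now gives
$$M_m(\mathcal F_1)\le\epsilon/2+C\sqrt{GD^G3^{a-s}/m}.$$
Take $\gamma=(2D+3)^{-G}/2$, so that $3^{a-s}=n^{1-2\gamma}$, and let $s$ be large. □

## 5 Proofs

Throughout this section $d\le3$. For a finite Borel measure $\nu$, with total mass $|\nu|$, the *wet part* $W_t(\nu)$ is the union of all open half-spaces $H$ with $\nu(H)\le t$.

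**Lemma 1** *There is a universal $\Lambda\ge1$ with the following property. For every $\nu$ and $t>0$ there are sets $U_1,\dots,U_m$, each a finite union of open half-spaces, such that $\nu(U_i)\le\Lambda t$ for all $i$ and*
$$\nu\{x:\ x\text{ lies in exactly one }U_i\}\ge\nu(W_t(\nu))/\Lambda.$$

**Proof:** Rescale so that $t=1$. By Lindelöf's theorem there are finitely many open half-spaces $H_1,\dots,H_r$, each of mass at most 1, whose union has mass $w\ge\nu(W_1(\nu))/2$. Each $U_i$ will be a union of some of the $H_j$, so we may restrict $\nu$ to $\bigcup H_j$. If $w\le1$, take $U_1=\bigcup H_j$. Assume now that $w>1$.

Let $S$ be a finite set with convex hull $P$ and affine hull $A$. For a facet $F$ of $P$, consider the closed half-space of $A$ that contains $P$ and has $F$ on its boundary. Let $G_F$ be its complement in $\mathbb R^d$.

A *flag* of $S$ is a pair $(v,G_F)$ with $v$ a vertex of $F$. If $P$ is empty or a single point, there is by convention one flag, with $G=\mathbb R^d\setminus P$. Flags have three properties.

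- The set $G$ of a flag does not meet $S$.
- There are at most $6|S|+1$ flags, by Euler's formula.
- A flag remains a flag of every subset that retains certain points of $S$, at most four in number. These are $v$, further points spanning the facet with $v$, and one point off the facet.

Let $S$ be a Poisson process of intensity $\nu$. Split it at random into independent processes $S',S''$ of intensity $\nu/2$. Given $S$, each of its flags is a flag of $S'$ with probability at least $1/16$, and its set $G$ misses $S''$. With $\Phi(x)=x+x^2$, it follows that
$$\mathbf E\sum_{\text{flags of }S}\Phi(\nu(G))\le16\,\mathbf E\sum_{\text{flags of }S'}\Phi(\nu(G))e^{-\nu(G)/2}\le Cw.$$

The union of those $H_j$ that miss $S$ has mass at most $w$ and expected mass at least $w/e$. It thus has mass at least $w/6$ with probability at least $1/5$. By Markov's inequality we may fix an outcome $S$ for which this holds and for which the sum over flags is at most $Cw$.

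At each vertex $v$ of $P$, the extreme rays of the normal cone within $A$ correspond to the flags at $v$. If $\dim P\le2$ this cone is simplicial. If $\dim P=3$, triangulate it by diagonals from a ray with the smallest $\nu(G)$. Every other ray then belongs to at most two of the resulting cones.

To each simplicial cone attach a *container*, the union of the sets $G$ of its rays. If $P$ has at most one point, its single $G$ is the only container. The sum of $\Phi(\nu(\cdot))$ over containers is at most 18 times the sum over flags. Hence it is at most $C_1w$, for a universal $C_1\ge1$.

Every open half-space $\{\ell>0\}$ that misses $S$ lies in a container. This is clear if $P$ has at most one point. Otherwise let $v$ maximize $\ell$ on $P$, and take a simplicial cone at $v$ containing the gradient of $\ell$ along $A$. A point $x$ outside its container lies in $A$ and satisfies the corresponding facet inequalities. Thus $\ell(x)\le\ell(v)\le0$.

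Assign each $H_j$ that misses $S$ to one container that includes it. Let $U_T$ be the union of the half-spaces assigned to the container $T$. Discard the $U_T$ of mass greater than $12C_1$. Their total mass is at most $w/12$, so the remaining sets cover mass at least $w/12$.

Keep each remaining set independently with probability $p=1/(24C_1)$. A point that lies in $\kappa\ge1$ of them is then covered exactly once with probability at least $p-p^2\kappa$. The expected mass covered exactly once is at least $pw/12-p^2C_1w=pw/24$. □

The next inequality is due to Hayakawa, Lyons and Oberhauser (2023).

**Lemma B** *Suppose that every closed half-space containing $x\in\mathbb R^d$ has probability at least $\alpha>0$. Then, for some $N\le(3d+1)/\alpha$, the convex hull of $N$ independent points contains $x$ with probability at least $1/2$.*

By splitting the sample into groups, $N$ independent points miss $x$ with probability at most $2^{1-N\alpha/10}$, for every $N$. We average this over $N$, using $1-2^{-y}\ge y/2$ on $[0,1]$.

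Let $S$ be a Poisson process of intensity $n\nu$. Alternatively, let $\nu=\mu|_K$ and let $S$ consist of those of $X_1,\dots,X_n$ that fall in $K$. In both cases
$$\mathbf P\{x\notin\operatorname{conv}S\}\le2e^{-nt/20}\qquad\text{for }x\notin W_t(\nu).\tag{9}$$

**Proof of Theorem 3:** Both $M_n^0$ and the risk of the hull are nonincreasing in $n$. By enlarging $B$, we may therefore assume $n\ge2\Lambda$. Fix $K$, and write $\nu=\mu|_K$ and $W_t=W_t(\nu)$.

For $t\le1/(2\Lambda)$, take the sets of Lemma 1. Remove each $U_i$ from $K$ independently with probability $1/2$. The result is a random convex target. Suppose that $x\in K$ lies in $U_i$ alone and that no observation falls in $K\cap U_i$. Then the label of $x$ is a fair coin given the data. Hence
$$M_n^0\ge\frac{(1-\Lambda t)^n}{2\Lambda}\nu(W_t)\ge\frac{e^{-2\Lambda nt}}{2\Lambda}\nu(W_t).$$

Let $j_0=\lfloor n/(2\Lambda)\rfloor$ and $B\ge120\Lambda$. By (9), the expected mass that $\widehat K_{Bn}$ misses in $W_{j_0/n}$ is at most
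$$\sum_{j=1}^{j_0}2e^{-B(j-1)/20}\nu(W_{j/n})\le4\Lambda M_n^0\sum_{j\ge1}e^{2\Lambda j-6\Lambda(j-1)}\le CM_n^0.$$

Each point of $K$ outside $W_{j_0/n}$ is missed with probability at most $2^{1-n}$. Let $p=1-\max_x\mu\{x\}$. These points contribute at most $4p2^{-n}$. This is clear if $p\ge1/2$. If $p<1/2$, the largest atom goes unobserved with probability $p^{Bn}\le p2^{-n}$, and the other points have total mass $p$.

Finally, for almost every direction, two independent draws from $\mu$ have the same projection only if they coincide, with probability one. A median hyperplane normal to such a direction has mass at most $1-p$. One of its open sides $H$ therefore has mass in $[p/2,1/2]$. Comparing the targets $H$ and $\emptyset$ gives $M_n^0\ge p2^{-n-2}$. □

We turn to noisy labels. Disjoint Borel sets $A_1,\dots,A_m$ are *shattered* by $\mathcal F_k$ if, for every subfamily, some member of $\mathcal F_k$ contains the sets of that subfamily and misses the others. For $0<t\le1$ let
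$$s_k(t)=\sup\sum_i\min(\mu(A_i),t),$$
where the supremum is over shattered families. The single set $\mathbb R^d$ shows that $s_k(t)\ge t$.

**Lemma 2** *For $1/n\le t\le1$, one has $s_k(t)\le10\sqrt{nt}\,M_n(\mathcal F_k)$. In particular $M_n(\mathcal F_k)\ge n^{-1/2}/10$.*

**Proof:** This is Assouad's argument. Take a shattered family with masses $a_i>0$, and put $\gamma_i=\frac12\min(1,(na_i)^{-1/2})$. Let $\eta=(1\pm\gamma_i)/2$ on $A_i$, with independent fair signs, and $\eta=1/2$ elsewhere. Then $\mathcal F_k$ contains a Bayes rule.

Changing the $i$th sign gives a Kullback–Leibler divergence of at most $2.2na_i\gamma_i^2\le0.55$ between the laws of the data. By Pinsker's inequality, any estimate disagrees with the Bayes rule at a given point of $A_i$ with probability at least $1/5$. Therefore
$$M_n(\mathcal F_k)\ge\frac1{10}\sum_i\min\big(a_i,\sqrt{a_i/n}\big)\ge\frac1{10\sqrt{nt}}\sum_i\min(a_i,t).\qquad\square$$

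**Lemma 3** *For every $F\in\mathcal F_k$ and $0<t\le1$ there is a set $P\subset F$ in some $\mathcal P_{k,V}$ with*
$$V\le12s_k(t)/t,\qquad\mu(F\setminus P)\le C\log(2k)\,s_k(t).$$

**Proof:** Write $F=K_1\cup\dots\cup K_k$. For finite sets $E_i\subset K_i$, let $P_i=\operatorname{conv}E_i$, $P=\bigcup P_i$ and $V=\sum|E_i|$. Choose the $E_i$ so that
$$\mu(F\setminus P)+tV\tag{10}$$
is within $t/2$ of its infimum.

*The number of vertices.* For $v\in E_i$, let $A_v$ be the part of $P$ that is lost when $v$ is deleted from $E_i$. By near optimality, $\mu(A_v)\ge t/2$. In particular $v$ is a vertex of $P_i$.

We claim that $A_v$ lies in the hull of $v$ and its neighbors in the edge graph of $P_i$. Any $x\in P_i$ can be written as $v+\sum\lambda_u(u-v)$, with $u$ ranging over these neighbors and $\lambda_u\ge0$. Suppose that $\sum\lambda_u>1$. Then the ray from $v$ through $x$ meets $\operatorname{conv}(E_i\setminus\{v\})$ before $x$. It also meets this set at or beyond $x$, because $x\in P_i$. So $x$ belongs to that set, and $x\notin A_v$. This proves the claim.

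The edge graphs are planar, so together they contain at least $V/6$ pairwise nonadjacent vertices. Deleting any subset of these removes the corresponding sets $A_v$ and, by the claim, retains those of the others. These sets are therefore shattered, and $s_k(t)\ge Vt/12$.

*The uncovered mass.* Choose $p$ uniformly from $\{2^{-1},\dots,2^{-1-\lfloor\log_2k\rfloor}\}$, and select each index independently with probability $p$. A point of $F$ lies in exactly one selected $K_i$ with probability at least $c/\log(2k)$.

For a selected $i$, let $\nu_i$ be the restriction of $\mu$ to the points of $K_i\setminus P$ that lie in no other selected set. We may fix a selection for which
$$\sum_i|\nu_i|\ge c\,\mu(F\setminus P)/\log(2k).$$

Put $w_i=\nu_i(W_{200t}(\nu_i))$. Add to each selected $E_i$ a Poisson sample of intensity $\nu_i/(4t)$. By (9), a point outside $W_{200t}(\nu_i)$ becomes covered with probability at least $3/4$. The expected change in (10) is thus at most
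$$\sum_i\Big(\tfrac14|\nu_i|-\tfrac34(|\nu_i|-w_i)\Big).$$
It is also at least $-t/2$. Hence $\sum|\nu_i|\le\frac32\sum w_i+t$.

Apply Lemma 1 to $\nu_i$ at level $200t$, obtaining sets $U_{ij}$. Let $A_{ij}$ consist of the points of $K_i\setminus P$ that lie in $U_{ij}$, in no other $U_{ij'}$, and in no other selected $K_{i'}$. Each $A_{ij}$ has mass at most $200\Lambda t$, and their total mass is at least $\sum w_i/\Lambda$.

They are shattered: remove any chosen $U_{ij}$ from each selected $K_i$, and take the union of the resulting convex sets. Thus $\sum w_i\le200\Lambda^2s_k(t)$. Since $t\le s_k(t)$, the bound follows. □

**Lemma 4** *For every compact convex $K$ and $0<t\le1$ there is an intersection $Q\supset K$ of at most $2s_1(t)/t$ closed half-spaces with $\mu(Q\setminus K)\le Cs_1(t)$.*

**Proof:** Among intersections $Q\supset K$ of $m\ge0$ closed half-spaces, choose one that minimizes $\mu(Q\setminus K)+tm$ within $t/2$. For each half-space, the points excluded by it alone have mass at least $t/2$. These $m$ sets are shattered, so $m\le2s_1(t)/t$.

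Let $\nu=\mu|_{Q\setminus K}$. By near optimality, every open half-space disjoint from $K$ has $\nu$-mass at most $3t/2$. Such half-spaces cover the complement of $K$, so $\nu$ is carried by $W_{3t/2}(\nu)$. Lemma 1 gives shattered subsets of $Q\setminus K$, each of mass at most $3\Lambda t/2$, with total mass at least $|\nu|/\Lambda$. □

Two standard facts are needed next. First, a polytope with $v$ vertices is an intersection of at most $6v$ closed half-spaces. Unions of intersections that use $m\ge1$ half-spaces in total have at most $(2n)^{Cm}$ traces on $n$ points.

Second, let $\mathcal H$ be a family of $\{-1,0,1\}$-valued functions with $\int|h|\,d\mu\le\delta$, having at most $e^H$ restrictions to any $n$ points. Put $Z=\mathbf E\sup_h\int|h|\,d\mu_n$. Symmetrization and the maximal inequality for finitely many Rademacher sums give $Z\le\delta+2\sqrt{2HZ/n}$. Hence
$$Z\le2\delta+\frac{8H}n,\qquad R_n(\mathcal H)\le\sqrt{\frac{2HZ}n}\le C\Big(\sqrt{\frac{\delta H}n}+\frac Hn\Big).\tag{11}$$

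**Lemma 5** *Let $n\ge2$, $M=M_n(\mathcal F_k)$ and $V=\lfloor120nM\rfloor$. Every member of $\mathcal F_k$ is within $\mu$-distance $CM\log(2k)$ of a member of $\mathcal P_{k,V}$, and*
$$R_n(\mathcal P_{k,V})\le CM\sqrt{\log(2k)}\,(\log n)^{3/2}.$$

**Proof:** Apply Lemmas 2 and 3 with $t=2^j/n$, for $0\le j\le J=\lfloor\log_2n\rfloor$. Each $F\in\mathcal F_k$ has an approximation $\pi_jF$ with at most $v_j$ vertices and error at most $\delta_j$, where
$$v_j=120nM2^{-j/2},\qquad\delta_j=CM2^{j/2}\log(2k).$$
The case $j=0$ is the first assertion.

For $F\in\mathcal P_{k,V}$, write
$$1_F=(1_F-1_{\pi_0F})+\sum_{j<J}(1_{\pi_jF}-1_{\pi_{j+1}F})+1_{\pi_JF}.$$
Since $M\ge n^{-1/2}/10$, we have $v_J\ge1$ and $\delta_J\ge c$. So each term ranges over a family to which (11) applies with $\delta=C\delta_j$ and $H=Cv_j\log n$, for the appropriate $j$. Its Rademacher average is at most
$$CM\sqrt{\log(2k)\log n}+CM2^{-j/2}\log n.$$
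Summing over the $J+2$ terms proves the second assertion. □

**Proof of Theorem 1:** For each of the $n^2$ classes $\mathcal P=\mathcal P_{k,V}$, consider
$$\sup_{P\in\mathcal P}\big(L(P)-\widehat L_n(P)\big)-2\widehat R_n(\mathcal P).$$
This has nonpositive mean by (1), and changing one observation changes it by at most $3/n$. By the bounded differences inequality, its maximum over the classes has mean at most $C\sqrt{\log n/n}$. The definition of $g_n$ then gives, for all $k,V\le n$,
$$\mathbf EL(g_n)\le\inf_{P\in\mathcal P_{k,V}}L(P)+2R_n(\mathcal P_{k,V})+C\sqrt{\log n/n}.$$

Fix $k\le n$, and take $M$ and $V$ as in Lemma 5. If $V>n$, then $M>1/120$ and there is nothing to prove. Otherwise Lemma 5 bounds the first two terms by $L_k^*+CM\log^2n$. The third is absorbed because $M\ge n^{-1/2}/10$. □

**Proof of Theorem 2:** The left inequality in (3) is (1). For $m\le n$, put $M=M_m(\mathcal F_1)$ and $V=\lfloor120mM\rfloor$.

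Apply Lemmas 2, 3 and 4 at sample size $m$, with $t=1/m$. Every compact convex $K$ then satisfies $P\subset K\subset Q$, where $P\in\mathcal P_{1,V}$, the set $Q$ is an intersection of at most $20mM$ half-spaces, and $\mu(Q\setminus P)\le CM$. The first bound in (11), applied to the sets $Q\setminus P$, yields
$$R_n(\mathcal F_1)\le R_n(\mathcal P_{1,V})+CM\Big(1+\frac{m\log n}n\Big).$$
For $m=n$, Lemma 5 gives (3).

For general $m$, counting traces gives $R_n(\mathcal P_{1,V})\le C\sqrt{Mm\log n/n}$. This is at most $C(M+m\log n/n)$. Since $M\le1$, inequality (4) follows. □

## References

[1] I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, and G. Rote. Random polytopes and the wet part for arbitrary probability distributions. *Annales Henri Lebesgue*, 3:701–715, 2020.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

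[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

[4] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *Proceedings of COLT*, 2008.

[5] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[6] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[7] V.-E. Brunel. Adaptive estimation of convex and polytopal density support. *Probability Theory and Related Fields*, 164:1–16, 2016.

[8] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

[9] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *Proceedings of STACS*, 2013.

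[10] D. P. Dobkin and D. G. Kirkpatrick. A linear algorithm for determining the separation of convex polyhedra. *Journal of Algorithms*, 6:381–392, 1985.

[11] R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:355–368, 1982.

[12] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40:883–885, 1994.

[13] S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026a.

[14] S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026b.

[15] J. Duoandikoetxea. *Fourier Analysis*. American Mathematical Society, Providence, 2001.

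[16] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *Proceedings of ICML*, 2019.

[17] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185:705–746, 2023.

[18] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

[19] G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

[20] T. Leighton and P. W. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

[21] G. Lugosi and A. B. Nobel. Adaptive model selection using empirical complexities. *Annals of Statistics*, 27:1830–1864, 1999.

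[22] J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2:169–186, 1992.

[23] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26:645–658, 2013.

[24] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6:179–200, 1986.

[25] W. Stute. Convergence rates for the isotrope discrepancy. *Annals of Probability*, 5:707–723, 1977.

[26] M. Talagrand. Matching theorems and empirical discrepancy computations using majorizing measures. *Journal of the American Mathematical Society*, 7:455–537, 1994.
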